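\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand\R{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand\norm[1]{\|#1\|}

\begin{document}

\title{On projected Landweber methods with space dilation\\ for nonlinear ill-posed problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the \emph{Tangential Cone Condition} (TCC), the projected Landweber method of Leit\~ao and Svaiter meets the discrepancy principle after projecting onto $O(\delta^{-2})$ separating half-spaces. We ask how many of these half-spaces are really needed, and answer in terms of the singular values $\sigma_i$ of the derivative at the solution.

If each projection is followed by a dilation of the metric, one obtains a regularization method, for every TCC constant below one, whose stopping index is at most of order $\inf_t\{t^2/\delta^2+\sum_i\ln^+(\sigma_i/t)\}$. This is polylogarithmic for exponentially ill-posed problems. A restarted version attains order optimal convergence rates without range invariance.

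The bound is optimal, for every sequence $(\sigma_i)$ and among all deterministic methods, under the two consequences of the TCC from which it is derived.
\end{abstract}

\section{Introduction}

In this article we show that a rank-one change of the metric in each step makes the projected Landweber method faster the more ill-posed the problem is.

Let $F:D(F)\subset X\to Y$ act between real Hilbert spaces. We look for a solution of
\begin{equation}\label{eq:ip}
F(x)=y,\qquad\text{given } y^\delta \text{ with } \norm{y^\delta-y}\le\delta .
\end{equation}
Gradient type methods use only the residual $F(x)-y^\delta$ and the vector $F'(x)^*(F(x)-y^\delta)$, that is, one forward and one adjoint solve per step. Their analysis usually rests on the TCC \cite{HNS}. Leit\~ao and Svaiter \cite{LS} observed that, for any TCC constant $\eta<1$, these data define a half-space separating $x$ from the solutions. Their projected Landweber (PLW) method projects onto it, and their proof of finite termination gives a stopping index $O(\delta^{-2})$.

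This estimate ignores the degree of ill-posedness, and the PLW method can be that slow even for operators of rank two (Remark~\ref{rem:slow}). On the other hand, the data of an ill-posed problem resolve only a few directions. It is therefore natural to ask: \emph{how many of the separating half-spaces does one need, as a function of the singular values?} The answer is expressed by
\begin{equation}\label{eq:N}
N(\varepsilon):=\inf_{t>0}\Big\{\frac{t^2}{\varepsilon^2}+E(t)\Big\},\qquad E(t):=\sum_i\ln^+\frac{\sigma_i}{t}.
\end{equation}
For compact operators, $E$ is essentially the metric entropy of the ellipsoid with semi-axes $\sigma_i$. Typical orders are:
\begin{center}
\begin{tabular}{c|cccc}
$\sigma_i$ & bounded & $O(i^{-s})$ & $O(e^{-c\,i^{1/\mu}})$ & $0$ for $i>n$\\ \hline
bound for $N(\delta)$ & $\delta^{-2}$ & $\delta^{-2/(2s+1)}$ & $|\ln\delta|^{\mu+1}$ & $n|\ln\delta|$
\end{tabular}
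\end{center}
The main features of the methods studied here are the following.
\begin{itemize}
\item Under the assumptions of \cite{LS}, and with the same range of discrepancy constants, they are regularization methods and stop after $O(1+N(\delta))$ steps (Theorems~\ref{th:stop} and~\ref{th:reg}). The $\sigma_i$ are those of $F'$ at one solution, and they need not be known.
\item A restarted version has error $O(\delta^{2\nu/(2\nu+1)})$ under a H\"older source condition of unknown order $\nu\le1/2$. If $\sigma_i=O(i^{-s})$, it uses $O(\delta^{-2/((2\nu+1)(2s+1))})$ gradients (Theorem~\ref{th:rates}).
\item The bound $N$ is derived from two consequences of the TCC. On the class of operators having these two properties no deterministic method is faster, even with access to the whole derivative (Theorem~\ref{th:lower}).
\end{itemize}

For linear problems it is classical that the conjugate gradient method profits from the decay of the singular values \cite[Ch.~7]{EHN}. For nonlinear problems, Newton type methods need only $O(|\ln\delta|)$ outer steps \cite{KS}, but each of them solves a regularized linearized problem. Gradient type methods have been accelerated by projections onto several stripes \cite{WS}, by momentum \cite{HR,ZWJ} and by Anderson mixing \cite{GLT}. The estimates of their stopping indices known to us do not depend on the singular values. For instance, \cite{GLT} obtains $O(\delta^{-2})$ under the TCC, and its convergence rate requires range invariance.

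Space dilation along the gradient is due to Shor \cite[Ch.~3]{Shor}, and our basic step is his. For functions on $\R^n$ satisfying a two-sided inequality like the one in Lemma~\ref{lm:sep}, he proved monotonicity in the variable metric and a geometric rate whose ratio tends to one as $n\to\infty$. Related updates and determinant arguments occur in set-membership estimation \cite{FH} and in the second-order perceptron \cite{CCG}. A cutting-plane method for convex problems that adapts to the dimension spanned by the gradients is given in \cite{Gl}. Our restarts borrow from level methods \cite{LNN}, and the lower bound uses the resisting oracle technique of \cite{NY}. What is new here is the dimension-free bound under the TCC alone, the regularization theory, and the matching lower bound.

The article is organized as follows. Section~\ref{sec:ass} contains the assumptions and a comparison of the derivatives at different points. In Section~\ref{sec:fam} we define the methods and treat exact data. Section~\ref{sec:noise} deals with noisy data, and Section~\ref{sec:opt} with optimality. Section~\ref{sec:con} contains final remarks.

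\section{Main assumptions and preliminary results}\label{sec:ass}

Write $F_\delta(x):=F(x)-y^\delta$ and $F_0(x):=F(x)-y$. Let $B_\rho(x_0)\subset D(F)$ be an open ball, and let $S$ be the set of solutions of \eqref{eq:ip} in it. We use the assumptions of \cite{LS}.
\begin{description}
\item[A1] $F$ is continuous and Gateaux differentiable on $B_\rho(x_0)$, with $\norm{F'(x)}\le C$.
\item[A2] For some $\eta<1$ and all $x,z\in B_\rho(x_0)$,
\begin{equation}\label{eq:tcc}
\norm{F(z)-F(x)-F'(x)(z-x)}\le\eta\norm{F(z)-F(x)}.
\end{equation}
\item[A3] There is $x^\star\in S$ with $R:=\norm{x^\star-x_0}<\rho/2$.
\item[A4] $F$ is continuously Fr\'echet differentiable on $B_\rho(x_0)$.
\end{description}
We exclude the trivial case $R=0$. Except in Subsection~\ref{ssec:rates}, \textbf{A2} enters only through two properties.
\begin{description}
\item[B1] Inequality \eqref{eq:tcc} holds for $x\in B_\rho(x_0)$ and $z\in S$.
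\item[B2] There are a bounded linear operator $T$ on $X$, with values in a Hilbert space, and a number $L\ge0$ such that
\[
\norm{F'(x)h}\le\norm{Th}+L\norm{F_0(x)}\,\norm h,\qquad x\in B_\rho(x_0),\ h\in X .
\]
\end{description}
The TCC compares derivatives only along the segment joining two points. Nevertheless it implies \textbf{B2}. The triangle inequality used below goes back to \cite{HNS}, where it is applied to iterates.

\begin{proposition}\label{pr:dom}
If \textbf{A1}--\textbf{A3} hold, then \textbf{B2} holds with $T=\frac{1+\eta}{1-\eta}F'(x^\star)$ and $L=4(1+\eta)/\rho$.
\end{proposition}

\begin{proof}
By \eqref{eq:tcc}, for $x,z\in B_\rho(x_0)$,
\begin{equation}\label{eq:two}
(1-\eta)\norm{F(z)-F(x)}\le\norm{F'(x)(z-x)}\le(1+\eta)\norm{F(z)-F(x)}.
\end{equation}
By homogeneity we may assume $\norm h=\rho/2$. Then $z:=x^\star+h\in B_\rho(x_0)$ and
\[
\norm{F'(x)h}\le\norm{F'(x)(z-x)}+\norm{F'(x)(x^\star-x)}\le(1+\eta)\big(\norm{F_0(z)}+2\norm{F_0(x)}\big).
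\]
Finally, \eqref{eq:two} at the point $x^\star$ gives $(1-\eta)\norm{F_0(z)}\le\norm{F'(x^\star)h}$.
\end{proof}

Let $\sigma_1\ge\sigma_2\ge\dots$ be the approximation numbers of $T$, which are its singular values if $T$ is compact. Denote by $N_T$ the function \eqref{eq:N}. It is nonincreasing, $N_T(\varepsilon)\le\norm T^2/\varepsilon^2$, and
\begin{equation}\label{eq:doub}
N_{\lambda T}(\varepsilon)=N_T(\varepsilon/\lambda)\le\lambda^2N_T(\varepsilon),\qquad\lambda\ge1 .
\end{equation}
If $\sigma_i\le c\,i^{-s}$, comparison with an integral gives $E(t)\le s(c/t)^{1/s}$. Hence $N_T(\varepsilon)$ is at most a constant times $\varepsilon^{-2/(2s+1)}$, for all $\varepsilon>0$. The last two entries of the table follow by taking $t=\varepsilon$.

\section{A family of dilated projection Landweber methods}\label{sec:fam}

We define the methods for any $\delta\ge0$. Fix $\tau>(1+\eta)/(1-\eta)$, so that $\bar\eta:=\eta+(1+\eta)/\tau<1$. For $x\in B_\rho(x_0)$ with $\norm{F_\delta(x)}>\tau\delta$, set
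\[
g(x):=\frac{F'(x)^*F_\delta(x)}{\norm{F_\delta(x)}^2},\qquad
\eta(x):=\eta+\frac{(1+\eta)\delta}{\norm{F_\delta(x)}}\le\bar\eta,
\]
\[
\Sigma_x:=\big\{z\in X \;\big|\; |\inner{g(x)}{x-z}-1|\le\eta(x)\big\}.
\]
The half-space of \cite{LS} is $H_x^\delta=\{z\mid\inner{g(x)}{x-z}\ge1-\eta(x)\}$. The stripe $\Sigma_x\subset H^\delta_x$ and the next lemma appear in \cite{WS}.

\begin{lemma}[Separation]\label{lm:sep}
If \textbf{A1}, \textbf{A3} and \textbf{B1} hold, then $S\subset\Sigma_x$. In particular, $g(x)\ne0$.
\end{lemma}

\begin{proof}
For $z\in S$ we have
\[
\norm{F'(x)(x-z)-F_\delta(x)}\le\eta\norm{F_0(x)}+\delta\le\eta(x)\norm{F_\delta(x)}.
\]
Take the inner product of the vector on the left with $F_\delta(x)/\norm{F_\delta(x)}^2$.
\end{proof}

Choose a relaxation factor $\theta\in(0,2)$ and a dilation factor $\beta$ with
\[
1<\beta<q^{-2},\qquad q:=\max\Big\{1-\theta\,\frac{1-\bar\eta}{1+\bar\eta},\ \theta-1\Big\}\in(0,1).
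\]
Put $\gamma:=(1-\beta q^2)(1-\bar\eta)^2>0$. From now on $K$ denotes constants that depend only on $\eta,\tau,\theta,\beta$. For a bounded self-adjoint $M\ge I$ write $\norm h_M^2:=\inner{Mh}{h}$, and let $(g\otimes g)h:=\inner ghg$. With $g=g(x)$ and $b:=\inner g{M^{-1}g}$, one step of the method is
\begin{equation}\label{eq:step}
x^+:=x-\frac{\theta(1-\eta(x))}{b}\,M^{-1}g,\qquad M^+:=M+\frac{\beta-1}{b}\,g\otimes g .
\end{equation}
Thus $x^+$ is a relaxed projection of $x$ onto $H_x^\delta$ in the metric $M$, after which the metric is dilated along the normal of $H^\delta_x$.

The \emph{dilated PLW method} starts from $(x_0,I)$ and iterates \eqref{eq:step}, producing $x_k$, $M_k$, $g_k$, $b_k$. It stops at the first index $k_*$ with $\norm{F_\delta(x_{k_*})}\le\tau\delta$. The excluded value $\beta=1$ gives the methods of \cite{LS} with constant relaxation. Since
\[
(M^+)^{-1}=M^{-1}-\frac{\beta-1}{\beta b}\,(M^{-1}g)\otimes(M^{-1}g),
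\]
step $k$ costs one PLW step and $O(k)$ vector operations.

\begin{proposition}[Monotonicity]\label{pr:mon}
For every $z\in\Sigma_x$,
\[
\norm{x^+-z}_{M^+}^2\le\norm{x-z}_M^2-\gamma/b .
\]
Consequently, under \textbf{A1}, \textbf{A3} and \textbf{B1} the method is well defined, and
\begin{equation}\label{eq:sum}
\norm{x_k-x^\star}^2+\gamma\sum_{j<k}\frac1{b_j}\le R^2\qquad\text{for all }k\le k_* .
\end{equation}
\end{proposition}

\begin{proof}
Let $a:=\inner g{x-z}$ and $\lambda:=\theta(1-\eta(x))$. Then $\inner g{x^+-z}=a-\lambda$, and expanding the square gives
\[
\norm{x^+-z}_{M^+}^2=\norm{x-z}_M^2+\frac{\beta(a-\lambda)^2-a^2}{b}.
\]
Since $|a-1|\le\eta(x)\le\bar\eta$, we have $a\ge1-\bar\eta$ and $\theta\frac{1-\bar\eta}{1+\bar\eta}\le\lambda/a\le\theta$. Hence $|a-\lambda|\le qa$, which proves the first claim. Now take $z=x^\star$ and use induction. As $M_k\ge I$, we get \eqref{eq:sum}, and so $\norm{x_k-x_0}\le2R<\rho$.
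\end{proof}

Each step multiplies the determinant of the metric by $\beta$. The next lemma shows that, while the residual is large, \textbf{B2} leaves little room for this growth.

\begin{lemma}[Dilation]\label{lm:det}
Let \textbf{B2} hold. Let $u_0,\dots,u_{k-1}\in B_\rho(x_0)$ be any points with $\norm{F_\delta(u_j)}>\varepsilon$, where $\varepsilon>0$ and $\varepsilon\ge\tau\delta$. Suppose $g_j:=g(u_j)\neq0$, and let $M_j$, $b_j$ be generated from $M_0=I$ by the second formula in \eqref{eq:step}. If $\gamma\sum_{j<k}1/b_j\le\Delta$, then
\[
k\le K\big(N_T(\varepsilon/\sqrt\Delta)+L^2\Delta\big).
\]
\end{lemma}

\begin{proof}
Take $t>0$ with $E(t)<\infty$, and define $D:=\max\{I,\,T^*T/t^2\}$ by functional calculus. The spectrum of $T^*T$ above $t^2$ consists of the eigenvalues $\sigma_i^2>t^2$. Hence $D-I$ is of trace class and $\ln\det D=2E(t)$.

We have $\norm h\le\norm h_D$ and $\norm{Th}\le t\norm h_D$. Moreover $\norm{F_0(u_j)}\le2\norm{F_\delta(u_j)}$. Thus \textbf{B2} yields
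\[
|\inner{g_j}h|\le\frac{\norm{F'(u_j)h}}{\norm{F_\delta(u_j)}}\le\Big(\frac t\varepsilon+2L\Big)\norm h_D,
\qquad\text{that is,}\qquad\norm{D^{-1/2}g_j}\le\frac t\varepsilon+2L .
\]
Since $I\le D$, we have $M_k\le D^{1/2}(I+Z)D^{1/2}$, where
\[
Z:=(\beta-1)\sum_{j<k}b_j^{-1}(D^{-1/2}g_j)\otimes(D^{-1/2}g_j).
\]
The rank-one formula gives $\det M_{j+1}=\beta\det M_j$. The Fredholm determinant is multiplicative and monotone on positive operators, and $\det(I+Z)\le e^{\operatorname{tr}Z}$. Therefore
\[
k\ln\beta\le2E(t)+\operatorname{tr}Z\le2E(t)+\frac{2(\beta-1)}\gamma\Big(\frac{\Delta t^2}{\varepsilon^2}+4L^2\Delta\Big).
\]
Take the infimum over $t$.
\end{proof}

We now state the two results for exact data.

\begin{theorem}\label{th:count}
Let $\delta=0$, and let \textbf{A1}, \textbf{A3}, \textbf{B1}, \textbf{B2} hold. For every $\varepsilon>0$ there is an index $k\le K\big(N_T(\varepsilon/R)+L^2R^2\big)$ with $\norm{F_0(x_k)}\le\varepsilon$.
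\end{theorem}

\begin{theorem}\label{th:conv}
Let $\delta=0$, and let \textbf{A1}, \textbf{A3}, \textbf{B1} hold. Then the method either stops at some $\bar x\in S$, or there is $\bar x\in S$ with
\[
\norm{x_k-\bar x}\le\norm{x_k-\bar x}_{M_k}\to0 .
\]
\end{theorem}

\begin{proof}\emph{(Theorem~\ref{th:count})}
By \eqref{eq:sum}, Lemma~\ref{lm:det} applies with $u_j=x_j$ and $\Delta=R^2$ as long as the residuals exceed $\varepsilon$.
\end{proof}

\begin{proof}\emph{(Theorem~\ref{th:conv})}
Suppose the method does not stop. Since $b_k\le C^2/\norm{F_0(x_k)}^2$, \eqref{eq:sum} gives $F_0(x_k)\to0$.

Fix $z\in S$, and put $e_k:=x_k-z$ and $a_k:=\inner{g_k}{e_k}\in(0,2)$. From \eqref{eq:step},
\[
M_{k+1}e_{k+1}=M_ke_k+\frac{c_k}{b_k}\,g_k,\qquad c_k:=(\beta-1)a_k-\beta\theta(1-\eta),
\]
and $|c_k|\le2\beta$. We also have $(\beta-1)\sum_{j<k}\inner{g_j}h^2/b_j\le\norm h_{M_k}^2$. So, for $k>m$ and $h\in X$, the Cauchy--Schwarz inequality gives
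\begin{equation}\label{eq:tail}
|\inner{M_ke_k-M_me_m}h|\le\omega_m\norm h_{M_k},\qquad
\omega_m:=\frac{2\beta}{\sqrt{\beta-1}}\Big(\sum_{j\ge m}\frac1{b_j}\Big)^{1/2}.
\end{equation}
By \eqref{eq:sum}, $\omega_m\to0$.

Taking $h=e_k-M_k^{-1}M_me_m$ in \eqref{eq:tail}, we obtain $\norm{e_k-M_k^{-1}M_me_m}\le\omega_m$. The positive operators $M_k^{-1}$ decrease, so they converge strongly. Hence $\limsup_{k,l\to\infty}\norm{x_k-x_l}\le2\omega_m$ for every $m$, and $(x_k)$ converges to some $\bar x$. Since $\norm{\bar x-x^\star}\le R$ and $F$ is continuous, $\bar x\in S$.

Now let $z=\bar x$. By Proposition~\ref{pr:mon}, $\norm{e_k}_{M_k}$ decreases to some $\ell\ge0$. With $h=e_k$, \eqref{eq:tail} gives
\[
\norm{e_k}_{M_k}^2\le\inner{M_me_m}{e_k}+\omega_m\norm{e_k}_{M_k}.
\]
Letting $k\to\infty$, we get $\ell^2\le\omega_m\ell$ for every $m$. So $\ell=0$.
\end{proof}

Unlike the Cauchy sequence arguments in \cite{HNS,LS}, this proof never applies the TCC to a pair of iterates.

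\begin{remark}\label{rem:slow}
Theorem~\ref{th:count} fails without dilation. Let $\beta=1$ and $F=\operatorname{diag}(1,\kappa)$, with $\kappa>0$ small. Choose the direction of $x_0-x^\star$ so that
\[
\norm{F^*F_0(x_0)}^2/\norm{F_0(x_0)}^2=\theta(1-\eta)(1+\kappa^2)/2\in(\kappa^2,1).
\]
The step size is then $2/(1+\kappa^2)$, and the two components of the residual are multiplied by $\mp(1-\kappa^2)/(1+\kappa^2)$. The same happens in every later step. As $\norm{F_0(x_0)}\ge\kappa R$, reaching the residual $\varepsilon=\kappa R/2$ takes at least a constant times $R^2/\varepsilon^2$ steps. In contrast, $N_F(\varepsilon/R)\le1+2\ln(R/\varepsilon)$.
\end{remark}

\section{Convergence analysis: noisy data}\label{sec:noise}

\subsection{The discrepancy principle}

\begin{theorem}\label{th:stop}
Let $\delta>0$. Under \textbf{A1}, \textbf{A3}, \textbf{B1}, \textbf{B2}, the stopping index satisfies $k_*\le K\big(N_T(\tau\delta/R)+L^2R^2\big)$. In particular, under \textbf{A1}--\textbf{A3},
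\[
k_*\le K\big(1+N_{F'(x^\star)}(\delta/R)\big).
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lm:det} with $\varepsilon=\tau\delta$ and $\Delta=R^2$. For the second estimate use Proposition~\ref{pr:dom}, which gives $LR\le4$, and \eqref{eq:doub}.
\end{proof}

\begin{theorem}\label{th:reg}
Let \textbf{A1}, \textbf{A3}, \textbf{A4}, \textbf{B1} hold, and let $\norm{y^{\delta_n}-y}\le\delta_n\to0$. Then the stopped iterates converge strongly to the solution $\bar x$ of Theorem~\ref{th:conv}.
\end{theorem}

\begin{proof}
The stopping indices are finite, because \textbf{B2} holds with $T=CI$ and $L=0$. Let $(x_k,M_k)$ belong to the exact data and $(x_k^n,M_k^n)$ to $y^{\delta_n}$. Let $m$ be an index reached by the exact iteration. For $j<m$ we have $F_0(x_j)\ne0$ and $g_j\ne0$. By \textbf{A4} and induction, the noisy iteration therefore reaches $m$ for large $n$, and $x_m^n\to x_m$ and $M_m^n\to M_m$ in norm. Proposition~\ref{pr:mon} with $z=\bar x$ gives
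\[
\limsup_n\norm{x^n_{k_*}-\bar x}\le\lim_n\norm{x^n_m-\bar x}_{M_m^n}=\norm{x_m-\bar x}_{M_m}.
\]
If the exact iteration stops, let $m$ be its last index. Otherwise let $m\to\infty$.
\end{proof}

\subsection{Restarts and convergence rates}\label{ssec:rates}

Here we assume \textbf{A1}--\textbf{A3} and $0<\tau\delta\le1$. By \eqref{eq:two}, $S=B_\rho(x_0)\cap(z+\ker F'(z))$ for each $z\in S$. Hence $S$ has a unique point $x^\dagger$ nearest to $x_0$, and $x_0-x^\dagger\perp\ker A$, where $A:=F'(x^\dagger)$. We take $x^\star=x^\dagger$.

The restarted method consists of \emph{runs} with parameters $(\varepsilon,\Delta)$. Let $\mathcal P$ be the intersection of all stripes found in earlier runs; initially $\mathcal P=X$. Let $u_0$ be the projection of $x_0$ onto $\mathcal P$, and put
\[
d:=\norm{u_0-x_0},\qquad\mathcal B:=\{z\mid\norm{z-x_0}^2\le d^2+\Delta\},\qquad M_0:=I.
\]
For $k=0,1,\dots$, a run proceeds as follows.
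\begin{enumerate}
\item If $\norm{F_\delta(u_k)}\le\varepsilon$, the run \emph{succeeds} with the point $u_k$.
\item Otherwise compute $g(u_k)$ and $b_k$, and record $\Sigma_{u_k}$. If $\gamma\sum_{j\le k}1/b_j>\Delta$, the run \emph{fails}.
\item Otherwise apply \eqref{eq:step} to $(u_k,M_k)$. Let $M_{k+1}:=M_k^+$, and let $u_{k+1}$ be the projection of $u_k^+$ onto $\mathcal B$ in the metric $M_{k+1}$.
\end{enumerate}
The first run has $(\varepsilon,\Delta)=(1,\rho^2/4)$. After a failure, $\Delta$ is doubled. After a success, $\Delta$ is halved and $\varepsilon$ is replaced by $\max\{7\varepsilon/8,\tau\delta\}$. The output $x^\delta$ is the point of the first success with $\varepsilon=\tau\delta$. All projections are finite-dimensional problems that require no evaluation of $F$.

\begin{theorem}\label{th:rates}
Let \textbf{A1}--\textbf{A3} hold. As $\delta\to0$, we have $x^\delta\to x^\dagger$, and the method uses $O\big(|\ln\delta|\,(1+N_A(\delta))\big)$ residuals and gradients.

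If $x_0-x^\dagger$ lies in the range of $(A^*A)^\nu$, where $0\le\nu\le1/2$, then
\[
\norm{x^\delta-x^\dagger}=O\big(\delta^{2\nu/(2\nu+1)}\big).
\]
If, in addition, $\sigma_i(A)=O(i^{-s})$ with $s>0$, the number of residuals and gradients is $O\big(\delta^{-2/((2\nu+1)(2s+1))}\big)$.
\end{theorem}

\begin{proof}
At the start of a run, set $G:=R^2-d^2$ and $P:=G+\Delta$. Since $x^\dagger\in\mathcal P$ and $\mathcal P$ shrinks, $G$ is nonnegative and does not increase. We show that $P$ does not increase either. Inductively, this gives $\Delta\le P\le\rho^2/2$ and $d^2+\Delta<\rho^2$. So $\mathcal B\subset B_\rho(x_0)$ and each run is well defined. By Lemma~\ref{lm:det}, Proposition~\ref{pr:dom} and \eqref{eq:doub}, a run ends after at most
\begin{equation}\label{eq:run}
K\big(1+N_A(\varepsilon/\sqrt\Delta)\big)
\end{equation}
evaluations.

\emph{Failures.} Suppose that some $z\in\mathcal P\cap\mathcal B$ lies in all stripes of a failed run. Then $\norm{z-u_0}^2\le\norm{z-x_0}^2-d^2\le\Delta$. The projections onto $\mathcal B$ do not increase the distance to $z$ in the current metric. So Proposition~\ref{pr:mon} gives $\gamma\sum_{j\le k}1/b_j\le\Delta$, a contradiction. Hence a failure lowers $G$ by at least $\Delta$, and $P$ does not increase.

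\emph{Successes.} Define
\[
\varphi(\varepsilon):=\sup\big\{2\inner{x_0-x^\dagger}h-\tfrac12\norm h^2\;\big|\;\norm{Ah}\le4\varepsilon\big\}.
\]
Scaling $h$ shows that $\varphi(\lambda\varepsilon)\ge\lambda\varphi(\varepsilon)$ for $0<\lambda\le1$. Let $u$ be the point of a success, and let $e:=u-x^\dagger$. By \eqref{eq:two}, $\norm{Ae}\le(1+\eta)(\varepsilon+\delta)\le4\varepsilon$. The inclusion $u\in\mathcal B$ means that $G+\norm e^2-2\inner{x_0-x^\dagger}e\le\Delta$. Therefore
\begin{equation}\label{eq:succ}
G+\tfrac12\norm e^2\le\Delta+\varphi(\varepsilon).
\end{equation}
In particular $\Delta\ge(P-\varphi(\varepsilon))/2$, and the next value of $P$ is at most
\[
P-\Delta/2\le\tfrac34P+\tfrac14\varphi(\varepsilon).
\]

\emph{Error.} Put $\psi(\varepsilon):=\varphi(\varepsilon)+\varepsilon$ and $C_0:=\max\{2,\rho^2/2\}$. We claim that
\begin{equation}\label{eq:P}
\Delta\le P\le C_0\,\psi(\varepsilon)\qquad\text{in every run.}
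\end{equation}
This holds in the first run and is preserved by failures. A success multiplies $\psi(\varepsilon)$ by at least $7/8$, so it preserves \eqref{eq:P} because $\frac34C_0+\frac14\le\frac78C_0$.

Since $\Delta\le\rho^2/2$, the number of failures never exceeds the number of successes by more than one. Thus there are $O(|\ln\delta|)$ runs. By \eqref{eq:succ} and \eqref{eq:P},
\[
\norm{x^\delta-x^\dagger}^2\le2(C_0+1)\,\psi(\tau\delta).
\]
For every $v\in Y$ we have $\varphi(\varepsilon)\le2\norm{x_0-x^\dagger-A^*v}^2+8\varepsilon\norm v$. As $x_0-x^\dagger\perp\ker A$, it follows that $\varphi(\varepsilon)\to0$ for $\varepsilon\to0$. Under the source condition, the interpolation inequality $\norm{(A^*A)^\nu h}\le\norm{Ah}^{2\nu}\norm h^{1-2\nu}$ gives $\psi(\varepsilon)=O(\varepsilon^{4\nu/(2\nu+1)})$. This proves both statements on the error.

\emph{Cost.} The first bound follows from \eqref{eq:run}, \eqref{eq:doub} and the number of runs. For the second, let $p:=2/(2s+1)$. A run costs $O(1+(\sqrt\Delta/\varepsilon)^p)$. For fixed $\varepsilon$ the values of $\Delta$ double from run to run. So, by \eqref{eq:P}, the terms $(\sqrt\Delta/\varepsilon)^p$ add up to $O(\varepsilon^{-p/(2\nu+1)})$. Summing over the geometrically decreasing values of $\varepsilon$ gives $O(\delta^{-p/(2\nu+1)})$.
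\end{proof}

\section{Optimality of the stopping index}\label{sec:opt}

By a \emph{deterministic method} we mean any rule that starts at $x_0$ and chooses $x_{k+1}$ from $F(x_j)$ and $F'(x_j)$, $j\le k$. The rule may depend on all parameters of the next theorem. Newton type methods are included.

\begin{theorem}\label{th:lower}
For $0<\eta<1$ there is $c=c(\eta)>0$ with the following property. Let $X=\ell^2$, $x_0=0$, $y=0$, $R,\varepsilon>0$, and $T=\operatorname{diag}(\sigma_i)$ with $\sigma_1\ge\sigma_2\ge\dots\ge0$. For every deterministic method there is a $C^1$ map $F:X\to\R$ such that
\begin{enumerate}
\item $F$ has a zero $x^\star$ with $\norm{x^\star}\le R$;
\item \textbf{B1}, and \textbf{B2} with $L=0$, hold on all of $X$;
\item $|F(x_k)|>\varepsilon$ for all $k<c\,N_T(\varepsilon/R)-1$.
\end{enumerate}
\end{theorem}

These maps satisfy \textbf{A1}, \textbf{A3} and \textbf{A4} for any $\rho>2R$. Take $y^\delta=y$ and $\varepsilon=\tau\delta$. Theorems~\ref{th:stop} and~\ref{th:lower} then show that the best possible worst-case stopping index, on the class described by items 1 and 2, lies between $c\,N_T(\tau\delta/R)-1$ and $K N_T(\tau\delta/R)$.

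\begin{proof}
By \eqref{eq:doub}, it suffices to obtain item 3 with $|F(x_k)|>\varepsilon/400$. We may assume $N:=N_T(\varepsilon/R)\ge2$. The idea is to hide the solution in nested cubes, and to let each evaluation reveal one coordinate of the next cube.

\emph{Step 1: scales.} Set $\Lambda:=128/\eta$, $Q:=8\Lambda$ and $t:=\varepsilon\sqrt{N/2}/R$. By \eqref{eq:N}, $E(t)\ge N/2$. Let $m\ge1$ be the smaller of $\lfloor N/2\rfloor$ and the number of $i$ with $\sigma_i>t$. Let $n$ be the number of integers $j\ge0$ with $\sigma_1>tQ^j$. For $p=1,\dots,n$ put
\[
J_p:=\{i\le m\mid\sigma_i>tQ^{n-p}\}\ne\emptyset,\qquad l_p:=Q^{n-p}\varepsilon/2 .
\]
Either $|J_n|=\lfloor N/2\rfloor$, or $\sum_p|J_p|\ge E(t)/\ln Q$. In both cases
\begin{equation}\label{eq:total}
\sum_p|J_p|\ge\frac N{2\ln Q}-1 .
\end{equation}
We shall choose $d^p\in\R^m$, supported on $J_p$, with $l_p/2\le|d^p_i|\le l_p$ for $i\in J_p$. Put $w^0:=0$, $w^p:=w^{p-1}+d^p$ and $w^\star:=w^n$. If $p$ is the first index with $i\in J_p$, then $|w_i^\star|\le2l_p<\sigma_iR/\sqrt m$. Hence $x^\star:=(w_1^\star/\sigma_1,\dots,w^\star_m/\sigma_m,0,\dots)$ has norm at most $R$.

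\emph{Step 2: a smooth maximum norm.} Let $\xi:=1/(8m\Lambda)$ and $\zeta(r):=(|r|-1+\xi)_+^2/\xi^2$. Let $\Phi$ be the norm on $\R^m$ with unit ball $\{v\mid\sum_i\zeta(v_i)\le1\}$. Then $\norm v_\infty\le\Phi(v)\le2\norm v_\infty$, and $\Phi$ is $C^1$ away from $0$ by the implicit function theorem. Moreover:
\begin{quote}
$(\ast)$ $\Phi(v)$ and $\nabla\Phi(v)$ do not change when coordinates of $v$ of modulus below $(1-\xi)\norm v_\infty$ are replaced by other numbers of modulus below this bound.
\end{quote}
Indeed, such coordinates do not contribute to the equation $\sum_i\zeta(v_i/\Phi(v))=1$, and this remains true near $v$.

\emph{Step 3: the operator.} Let $\chi:\R\to[0,1]$ be $C^1$, with $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[2,\infty)$ and $|\chi'|\le2$. Put $f_p(w):=\Phi(w-w^p)$ and
\begin{equation}\label{eq:f}
f:=f_0+\sum_{p=1}^n\chi_p\,(f_p-f_{p-1}),\qquad\chi_p:=\chi\big(f_{p-1}/(\Lambda l_p)\big).
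\end{equation}
We have $|f_p-f_{p-1}|\le2l_p$ and $\Phi(w^\star-w^{p-1})\le4l_p$. Define
\[
V_0:=\R^m,\qquad V_p:=\{f_{p-1}\le\Lambda l_p\},\qquad U_p:=\{f_{p-1}\le2\Lambda l_p\}.
\]
Then $\chi_p=1$ on $V_p$, $\chi_p=0$ outside $U_p$, and
\[
U_{p+1}=\{f_p\le l_p/4\}\subset V_p\subset U_p .
\]
Consequently $f=f_n$ on $V_n$, while $f=(1-\chi_p)f_{p-1}+\chi_pf_p$ on $V_{p-1}\setminus V_p$. For $p<n$, the function $f$ coincides with $f_{p+1}$ near $w^p$. Hence $f$ is $C^1$ away from $w^\star$.

On $V_{p-1}\setminus V_p$ we have $f\ge(\Lambda-2)l_p\ge64\,l_p/\eta$ and $|f-f_n|\le4l_p$. On this set,
\[
\nabla f=(1-\chi_p)\nabla f_{p-1}+\chi_p\nabla f_p+\alpha\nabla f_{p-1},
\]
where $|\alpha|\le4/\Lambda$ and $\alpha=0$ outside $U_p$. Let $e:=w-w^\star$. Euler's identity for $\Phi$ gives $|\inner{\nabla f_j}e-f_j|\le4l_p$ for $j=p-1,p$. On $U_p$ we have $|\inner{\nabla f_{p-1}}e|\le f_n\le3\Lambda l_p$. Hence $|\inner{\nabla f}e-f|\le16\,l_p$. Together with the trivial case $w\in V_n$, this shows that for all $w\ne w^\star$ and $h\in\R^m$,
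\begin{equation}\label{eq:fprop}
f\ge\tfrac12f_n,\qquad|\inner{\nabla f}h|\le2\Phi(h)\le4\norm h_2,\qquad|\inner{\nabla f}{w-w^\star}-f|\le\tfrac\eta4f .
\end{equation}

To remove the kink at $w^\star$, let $\Theta(r):=r\,(r/(r+\varepsilon))^{\eta/2}$. Then $\Theta'(0)=0$, $0\le\Theta'\le3/2$, and $1\le r\Theta'(r)/\Theta(r)\le1+\eta/2$ for $r>0$. Define
\[
F(x):=\tfrac16\,\Theta\big(f(\sigma_1x^{(1)},\dots,\sigma_mx^{(m)})\big),
\]
where $x^{(i)}$ are the coordinates of $x$. By \eqref{eq:fprop}, $F$ is $C^1$ and $|F'(x)h|\le\norm{Th}$. Its zeros are the points whose first $m$ coordinates are those of $x^\star$. If $z$ is a zero and $F(x)\neq0$, then
\[
1-\eta/4\le\frac{F'(x)(x-z)}{F(x)}\le(1+\eta/2)(1+\eta/4)\le1+\eta .
\]
If $F(x)=0$, then $F'(x)=0$. So items 1 and 2 hold for every choice of the $d^p$.

\emph{Step 4: the choice of $d^p$.} We split the first $\sum_p|J_p|$ evaluations of the method into consecutive rounds of lengths $|J_1|,\dots,|J_n|$. Let the $j$-th evaluation of round $p$ take place at $x$. Put $w:=(\sigma_ix^{(i)})_{i\le m}$ and $v:=w-w^{p-1}$. Among the $i\in J_p$ for which $d_i^p$ is not yet fixed, pick one with the largest $|v_i|$. Fix $d^p_i$ by
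\[
|d_i^p|=l_p\Big(1-\frac{j-1}{2m}\Big),\qquad d_i^p\,v_i\le0 .
\]
Then $|w_i-w_i^p|=|v_i|+|d^p_i|\ge l_p/2$. For each $i'\in J_p$ that is still free, whatever is chosen later,
\begin{equation}\label{eq:gap}
|w_{i'}-w^p_{i'}|\le|w_i-w_i^p|-l_p/(2m).
\end{equation}

We claim that $F(x)$ and $F'(x)$ do not depend on the later choices. Since $f_p(w)\ge l_p/2$, the terms of \eqref{eq:f} with index above $p$ vanish near $w$. The terms with index below $p$, and $f_{p-1}$, are already fixed. If $w\notin U_p$, the term with index $p$ vanishes near $w$ too. If $w\in U_p$, then $\norm{w-w^p}_\infty\le(2\Lambda+2)l_p$, so $\xi\norm{w-w^p}_\infty<l_p/(2m)$. By \eqref{eq:gap} and $(\ast)$, $f_p(w)$ and $\nabla f_p(w)$ are then determined. This proves the claim. The next point of the method is therefore determined as well, and the construction can continue.

For the final $F$, with $l_{n+1}:=0$, \eqref{eq:fprop} gives
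\[
f(w)\ge\tfrac12\big(f_p(w)-4l_{p+1}\big)\ge l_p/8\ge\varepsilon/16 .
\]
Thus $F(x)\ge\Theta(\varepsilon/16)/6>\varepsilon/400$ at each of these evaluations. Their number is bounded below by \eqref{eq:total}.
\end{proof}

\section{Conclusions}\label{sec:con}

The half-spaces of \cite{LS} carry much more information than a single projection extracts from them. Storing their normals in the metric has the following effects:
\begin{itemize}
\item the stopping index drops from $O(\delta^{-2})$ to $O(1+N(\delta))$, with no additional forward or adjoint solves per step and no additional assumption;
\item for $\sigma_i=O(i^{-s})$ with $s>1/2$, this is below the order $\delta^{-1}$ that Nesterov type acceleration gives for linear problems, and for exponentially ill-posed problems it is polylogarithmic;
\item with restarts, the method selects the solution nearest to $x_0$ and is order optimal for $\nu\le1/2$, under the TCC alone.
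\end{itemize}

The optimality statement has a precise limit. The maps in Theorem~\ref{th:lower} satisfy the cone condition at the solutions, which is all that the separation property uses, but they need not satisfy it for arbitrary pairs of points. We do not claim that $N$ is optimal on the smaller class defined by \textbf{A2}; for linear problems, conjugate gradients are faster \cite[Ch.~7]{EHN}. The exact complexity of gradient type methods on that class remains open. Our results count evaluations in exact arithmetic, and we have made no numerical experiments.

\end{document}
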